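\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\J}{\mathcal J}
\newcommand{\Law}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{Mean-variance portfolio selection and beyond: minimal forward-backward realizations of mean-field costs under initial-terminal coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

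\begin{abstract}
The mean-variance problem becomes a forward-backward control problem once the conditional expectation of terminal wealth is adjoined to the state. We determine which mean-field costs admit such a reformulation, with the same controls and the same cost for each control, and how many backward states it needs. For a Lipschitz controlled diffusion and a continuously differentiable function of its law, we prove that if any well-posed backward equation in $\R^m$ reproduces the cost, then $m$ conditional expectations do. This happens exactly when the cost is affine on the level sets of $m$ continuous affine functionals. The generator needs no growth, smoothness or monotonicity. If the cost may not couple initial and terminal values, the minimal dimension is instead the rank of the derivative. For mean-field linear-quadratic problems with deterministic coefficients, the minimal dimension with coupling is the larger of two inertia indices. When the mean field enters only the cost, we also find the exact least error, on a ball of controls, of Lipschitz systems with $m$ backward states. In a complete market with deterministic coefficients and nonzero risk premium, mean-semivariance needs one backward state with coupling and infinitely many without it. Under common noise and full information, no continuous nonaffine conditional criterion of quadratic growth has a Lipschitz realization.
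\end{abstract}

\section{Introduction}

In the continuous-time form of Markowitz's model \cite{M52,ZL00}, wealth under a portfolio $u$ follows
\begin{equation}\label{wealth}
\dd x_t=(r_tx_t+B_tu_t)\dd t+u_t^\top\sigma_t\dd W_t,\qquad x_0=a,
\end{equation}
where $r$ is the interest rate, $B$ the row of excess returns and $\sigma$ the volatility matrix. The criterion $\Var[x_T]-\lambda\E x_T$ is nonlinear in the law of $x_T$. Li, Shi and Wu \cite{LSW26} remove this nonlinearity by setting $y_t=\E[x_T|\F_t]$. Then $y$ solves a backward stochastic differential equation (BSDE), and the criterion equals $\E[(x_T-y_0)^2-\lambda x_T]$. This leads them to a maximum principle for systems with nonlinear generator and cost
\begin{equation}\label{introcost}
\E\Big[\int_0^Tf(t,x_t,y_t,z_t,u_t)\dd t+\Phi(x_T,y_0)\Big].
\end{equation}
Unlike the classical cost of Peng \cite{P93}, it couples $x_T$ with $y_0$.

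The same device handles every criterion $\E\Phi(x_T,\E h(x_T))$. Three questions remain. Do nonlinear generators reach more mean-field costs, or the same costs with fewer states? Does the coupling really enlarge the classical framework? When no exact reformulation exists, how close can $m$ backward states come?

Karnam, Ma and Zhang \cite{KMZ17} earlier recast several time-inconsistent problems as controlled BSDEs. They use two backward states for mean-variance and a continuum for probability distortion. Like \cite{LSW26}, they construct reformulations and do not ask whether these are minimal. The closest converse results concern law-invariant time-consistent risk measures \cite{KS09} and law-invariant scalar BSDEs \cite{XXZ22,BDMS26}. There $y_0$ is real and is itself a function of the law. In \eqref{introcost} only the total cost is a function of the law. The vector $y_0$ need not be, and no comparison theorem is available. Related questions have been studied for families of expectations closed under a Bellman operator \cite{R19} and for the dimension needed to elicit a statistic \cite{FK21}.

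This paper makes three contributions.

\noindent (i) For continuously differentiable costs and Lipschitz forward dynamics, conditional expectations are a normal form for all well-posed forward-backward realizations, with no increase in dimension (Theorem \ref{main}). The minimal dimension is identified both with and without coupling (Theorems \ref{main} and \ref{sep}).

\noindent (ii) For mean-field linear-quadratic (LQ) problems with deterministic coefficients, we compute the minimal dimension (Proposition \ref{inertia}). If the dynamics contain no mean-field term, we compute the exact optimal error among Lipschitz systems of each dimension (Theorem \ref{error}).

\noindent (iii) In the market \eqref{wealth} with nonzero risk premium, we show that coupling is indispensable for semivariance, and we evaluate the optimal error for a running variance. We also show that the extension to conditional mean-field costs proposed in \cite{LSW26} is impossible for Lipschitz systems in the natural filtration under full information.

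The proofs let the controller draw a lottery just after time zero. Comparing lotteries that resolve at different times is an idea from the theory of recursive preferences \cite{CE89}. We combine it with Gromov's waist inequality \cite{G03}, which takes the place of a linearization of the generator. Our use of the Borsuk--Ulam theorem follows the theory of nonlinear widths \cite{DHM89}.

Section \ref{sec2} proves the realization theorems. Section \ref{sec3} treats LQ problems and then portfolio selection. Section \ref{sec4} concludes.

\section{A realization problem with coupled initial-terminal values}\label{sec2}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\mathbb F=(\F_t)$. Let $U\subseteq\R^k$ be nonempty and closed. Put $\HH=L^2(0,T;\R^k)$ and $\U=L^2_{\mathbb F}(0,T;U)$, with $\|u\|^2=\E\int_0^T|u_t|^2\dd t$. The state $x^u$ solves
\begin{equation}\label{state}
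\dd x_t=b(t,x_t,u_t)\dd t+\sigma(t,x_t,u_t)\dd W_t,\qquad x_0=a\in\R^n.
\end{equation}
The outcome $\xi^u=(W,x^u,u)$ takes values in $\mathbb X=C([0,T];\R^{d+n})\times\HH$. Write $\mu^u$ for its law, and $\M$ for the closure of $\{\mu^u:u\in\U\}$ in the Wasserstein space $\mathcal P_2(\mathbb X)$. A mean-field cost is a functional
\[
\J(u)=F(\mu^u).
\]

\noindent\textbf{Assumption (H1)} $b$ and $\sigma$ are progressively measurable, uniformly Lipschitz in $(x,u)$ and square integrable at the origin. The function $F:\M\to\R$ is continuous.

\medskip
A \emph{system of dimension $m\ge0$} consists of an $\R^m$-valued BSDE and a cost:
\begin{align}
y_t&=h(\xi^u)+\int_t^Tg(s,\xi^u_{[s]},u_s,y_s,z_s)\dd s-\int_t^Tz_s\dd W_s,\label{bsde}\\
J(u)&=\E\zeta^u,\qquad \zeta^u=\int_0^Tf(s,\xi^u_{[s]},u_s,y_s,z_s)\dd s+\Phi(\xi^u,y_0).\label{cost}
\end{align}
Here $\xi^u_{[s]}=(W_{\cdot\wedge s},x^u_{\cdot\wedge s},u1_{[0,s]})$, and $g,h,f$ and each $\Phi(\cdot,c)$ are Borel. The data may thus be random and path dependent. The system is \emph{separated} if $\Phi(\xi,c)=\Phi_1(\xi)+\Phi_2(c)$.

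\medskip
\noindent\textbf{Assumption (H2)} i) For all $u$ and $t$, equation \eqref{bsde} has exactly one solution $(y^u,z^u)$ on $[t,T]$ in a prescribed class. This class is stable under restriction and concatenation in time, and under pasting two processes on $[t,T]$ along an event of $\F_t$. Each $\zeta^u$ is integrable.

\noindent ii) For each $t$, the map $u\mapsto y^u_t$ is continuous in probability.

\medskip
The usual classes qualify: $S^2\times L^2$, $S^\infty\times\mathrm{BMO}$, and solutions with $y$ of class (D). A \emph{realization} of $\J$ is a system satisfying (H2) with $J=\J$ on $\U$.

\medskip
\noindent\textbf{Problem (MR)} Decide whether $\J$ has a realization, and find one of least dimension.

\subsection{Lottery analysis}

Fix $u_1,\dots,u_N\in\U$. Let $\Delta_N$ be the probability simplex and $T_N=\{c\in\R^N:\sum_i c_i=0\}$. Given an $\F_\eps$-measurable index $I\in\{1,\dots,N\}$, let $u^{\eps,I}$ equal $u_1$ on $[0,\eps]$ and $u_I$ afterwards. A continuous function $G$ on $\Delta_N$ is the \emph{mixed extension} of a functional $\J$ if
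\begin{equation}\label{mixed}
\lim_{\eps\to0}\ \sup_I\big|\J(u^{\eps,I})-G(\Law(I))\big|=0.
\end{equation}

\begin{lemma}\label{lottery}
Under (H1), $\M$ is convex and $\J$ has the mixed extension $G(p)=F(\sum_ip_i\mu^{u_i})$.
\end{lemma}

\begin{proof}
On $\{I=i\}$ the outcome of $u^{\eps,I}$ is that of $u^{\eps,i}$, and $u^{\eps,i}\to u_i$ in $\U$. Hence $\xi^{u^{\eps,I}}-\sum_i1_{\{I=i\}}\xi^{u_i}\to0$ in $L^2$, uniformly in $I$. For any integrable $\zeta$ with values in a separable Hilbert space, Blumenthal's zero-one law gives
\begin{equation}\label{blum}
\sup_{\Gamma\in\F_\eps}\big|\E[\zeta1_\Gamma]-P(\Gamma)\E\zeta\big|\le\E\big|\E[\zeta|\F_\eps]-\E\zeta\big|\to0.
\end{equation}
Test against continuous functions of quadratic growth. If $\Law(I_\eps)\to p$, it follows that $\mu^{u^{\eps,I_\eps}}\to\sum_ip_i\mu^{u_i}$. This gives convexity, and \eqref{mixed} follows by compactness of $\Delta_N$.
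\end{proof}

\begin{lemma}\label{exchange}
Assume (H2). Let $u=u'$ on $[0,t]$ and $\Gamma\in\F_t$.

\noindent (i) If $u=u'$ on $\Gamma$, then $(y^u,z^u)=(y^{u'},z^{u'})$ on $\Gamma\times[t,T]$.

\noindent (ii) Suppose $y^u_t=y^{u'}_t$ a.s., and put $u''=u1_\Gamma+u'1_{\Gamma^c}$. Then the three solutions agree on $[0,t]$, and $\zeta^{u''}=\zeta^u1_\Gamma+\zeta^{u'}1_{\Gamma^c}$.
\end{lemma}

\begin{proof}
In (i), $\xi^u=\xi^{u'}$ on $\Gamma$. So $1_\Gamma(y^{u'},z^{u'})+1_{\Gamma^c}(y^u,z^u)$ solves the equation of $u$ on $[t,T]$, and uniqueness applies. In (ii), part (i) gives $y^{u''}_t=y^u_t$. The solution for $u$ on $[0,t]$ can therefore be concatenated with the solution for $u'$ or $u''$ on $[t,T]$. By uniqueness all three agree on $[0,t]$. In particular they share $y_0$, and the formula follows from (i).
\end{proof}

Thus continuations with the same backward state can be exchanged. To find many of them we use Gromov's Gaussian waist inequality \cite{G03}; see also \cite{K17}. Let $\gamma_D$ be the standard Gaussian measure and $\mathbb B^D$ the unit ball of $\R^D$. For every continuous $Y:\R^D\to\R^m$ with $1\le m\le D$, there is $c\in\R^m$ such that
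\begin{equation}\label{waist}
\gamma_D\big(Y^{-1}(c)+r\mathbb B^D\big)\ge\gamma_m(r\mathbb B^m)\qquad\text{for all }r>0.
\end{equation}
Call a nonempty bounded set $Z\subset\R^D$ \emph{$r$-thick} if
\[
\sum_{j=1}^{m+1}\ \sup_{p,p'\in Z}\langle e_j,p-p'\rangle\ge r\qquad\text{for all orthonormal }e_1,\dots,e_{m+1}.
\]
This property passes to Hausdorff limits. The affine hull of a thick set has codimension at most $m$.

\begin{lemma}\label{thick}
Let $Q\subset\R^D$ be a closed cube and $D>m$. There is $r>0$ such that every continuous $Y:Q\to\R^m$ has an $r$-thick level set.
\end{lemma}

\begin{proof}
We may take $m\ge1$ and $Q=[0,1]^D$. The coordinatewise normal distribution function $\Psi$ is $1$-Lipschitz and sends $\gamma_D$ to Lebesgue measure on $Q$. Apply \eqref{waist} to $Y\circ\Psi$. We obtain a level set $Z$ of $Y$ such that $(Z+r\mathbb B^D)\cap Q$ has volume at least $c_mr^m$ for $r\le1$, where $c_m>0$. If $Z$ is not $r$-thick, this set lies in a box with $m+1$ sides of length $3r$ and all other sides of length $\sqrt D$. That is impossible for small $r$ depending only on $D$ and $m$.
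\end{proof}

\begin{proposition}\label{key}
Let a system of dimension $m$ satisfy (H2), and let its cost $J$ have a mixed extension $G$ on $\Delta_N$. Then there is a subspace $L\subseteq T_N$ of codimension at most $m$ such that $G$ is affine on every segment parallel to $L$.

If the system is separated, and the directional derivative $G'_p$ exists and is linear at every $p$, then $G'_p|_L$ does not depend on $p$.
\end{proposition}

\begin{proof}
We may assume $N-1>m$. Fix a cube $Q\subset\Delta_N$ of dimension $N-1$, and take $r$ from Lemma \ref{thick}.

\emph{Step 1. The backward state as a function of the weights.} Let $\upsilon$ be a function of $W_{2\eps}-W_\eps$ that is uniform on $(0,1)$. For an $\F_\eps$-measurable $\pi$ with values in $\Delta_N$, put
\[
I(\pi)=\min\{i:\pi_1+\dots+\pi_i\ge\upsilon\},\qquad u(\pi)=u^{2\eps,I(\pi)},\qquad \mathcal Y(\pi)=y_\eps^{u(\pi)}.
\]
The index $I(\pi)$ has law $\E\pi$. Hence
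\begin{equation}\label{approx}
|J(u(\pi))-G(\E\pi)|\le\eta_\eps\quad\text{for all }\pi,\qquad\text{where }\eta_\eps\to0.
\end{equation}
By Lemma \ref{exchange}(i), $\mathcal Y(\pi)=\mathcal Y(\pi')$ on $\{\pi=\pi'\}$. If $\pi^j\to\pi$ a.s., then $I(\pi^j)\to I(\pi)$ a.s., so $\mathcal Y(\pi^j)\to\mathcal Y(\pi)$ in probability by (H2).

We claim that $\mathcal Y(\pi)(\omega)=Y(\omega,\pi(\omega))$ for a random continuous function $Y$. This is an instance of Ponosov's theorem on local operators \cite{Po87}, and we include the argument. Put $Y(\cdot,p)=\mathcal Y(p)$ for $p$ in a countable dense set $S\subset\Delta_N$. The identity holds for $S$-valued $\pi$. Suppose that, with positive probability, $Y$ is not uniformly continuous on $S$. Then there are $\eta>0$, an event $\Gamma$ of positive probability, and $S$-valued $\pi^j,\tilde\pi^j$ such that
\[
|\pi^j-\tilde\pi^j|\le1/j,\qquad |Y(\cdot,\pi^j)-Y(\cdot,\tilde\pi^j)|\ge\eta\ \text{ on }\Gamma.
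\]
A bounded sequence of random vectors converges a.s.\ along a measurable random subsequence \cite[Chapter 1]{FS11}. Along it, $\pi^j$ and $\tilde\pi^j$ have the same limit, which contradicts the continuity of $\mathcal Y$. So $Y$ extends continuously to $\Delta_N$, and the identity extends to all $\pi$.

\emph{Step 2. A thick set of exchangeable weights.} The pairs $(Y,c)\in C(Q;\R^m)\times\R^m$ for which $Y^{-1}(c)$ is $r$-thick form a closed set. By Lemma \ref{thick} and measurable selection, there is an $\F_\eps$-measurable $c$ such that
\[
Z(\omega)=\{p\in Q:Y(\omega,p)=c(\omega)\}
\]
is a.s.\ $r$-thick. Let $\mathcal A_\eps$ be the set of means of $\F_\eps$-measurable selections of $Z$. Since $\F_\eps$ is atomless, Lyapunov's convexity theorem shows that $\mathcal A_\eps$ is convex. Its width in any direction is the expected width of $Z$, as one sees by selecting maximizers and minimizers. Hence $\mathcal A_\eps$ is $r$-thick.

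Along a sequence $\eps\to0$, the closures of $\mathcal A_\eps$ converge in the Hausdorff metric to a convex $r$-thick set $\mathcal A$. Let $L$ be the span of $\mathcal A-\mathcal A$. Its codimension is at most $m$.

\emph{Step 3. The exchange.} Let $s,s'$ be selections of $Z$ with means $\alpha,\alpha'$, and let $\rho\in[0,1]$. By Lyapunov's theorem there is $\Gamma\in\F_\eps$ with $\E[(1,s,s')1_\Gamma]=\rho(1,\alpha,\alpha')$. For $p\in\Delta_N$, put $\pi=s1_\Gamma+p1_{\Gamma^c}$ and $\pi'=s'1_\Gamma+p1_{\Gamma^c}$. Their means are
\[
q=(1-\rho)p+\rho\alpha,\qquad q'=(1-\rho)p+\rho\alpha',
\]
and $\mathcal Y(\pi)=\mathcal Y(\pi')$. Use Lyapunov's theorem again to find $\Gamma'\in\F_\eps$ carrying exactly half the expectation of $(\pi,\pi',\zeta^{u(\pi)},\zeta^{u(\pi')})$. Then $\pi''=\pi1_{\Gamma'}+\pi'1_{(\Gamma')^c}$ has mean $(q+q')/2$. By Lemma \ref{exchange}(ii), $J(u(\pi''))$ is the average of $J(u(\pi))$ and $J(u(\pi'))$. Now \eqref{approx} gives
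\[
\Big|G\Big(\frac{q+q'}2\Big)-\frac{G(q)+G(q')}2\Big|\le2\eta_\eps .
\]
In the limit, $G$ is affine on $(1-\rho)p+\rho\mathcal A$ for all $p$ and $\rho$.

Every interior point of $\Delta_N$ has the form $(1-\rho)p+\rho\alpha$ with $\rho>0$ and $\alpha$ in the relative interior of $\mathcal A$. So $G$ is locally affine, hence affine, on interior segments parallel to $L$. The other segments follow by continuity.

If the system is separated, $\zeta^{u(\pi)}-\zeta^{u(\pi')}$ vanishes off $\Gamma$. On $\Gamma$ it is the difference between the values of $\int_\eps^Tf\,\dd t+\Phi_1$ for $u(s)$ and $u(s')$, and this does not involve $p$. In the limit, $G(q)-G(q')$ is independent of $p$ for all $\alpha,\alpha'\in\mathcal A$. Divide by $\rho$ and let $\rho\to0$ to see that $G'_p(\alpha-\alpha')$ is independent of $p$.
\end{proof}

\subsection{Minimal realization theorem}

\noindent\textbf{Assumption (H3)} There is a continuous $F':\M\times\mathbb X\to\R$, of quadratic growth in $\xi$ locally uniformly in $\mu$, such that for all $\mu,\nu\in\M$,
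\[
\lim_{\rho\downarrow0}\frac{F(\mu+\rho(\nu-\mu))-F(\mu)}\rho=\int F'(\mu,\xi)\,(\nu-\mu)(\dd\xi).
\]

Let $\V=\{t(\mu-\mu'):t\ge0,\ \mu,\mu'\in\M\}$. It is a vector space because $\M$ is convex. For $v\in\V$ write $F'_\mu(v)=\int F'(\mu,\cdot)\dd v$.

\begin{theorem}\label{main}
Under (H1) and (H3), the following are equivalent for every $m\ge0$.
\begin{enumerate}
\item[(a)] $\J$ has a realization of dimension $m$.
\item[(b)] There is a continuous affine map $\ell:\M\to\R^m$ such that $F$ is affine on each level set of $\ell$.
\item[(c)] $\J$ has a realization of dimension $m$ with $g=0$ and $f=0$, that is,
\[
y_t=\E[h(\xi^u)|\F_t],\qquad \J(u)=\E\,\Phi(\xi^u,y_0).
\]
Each component of $h$ is a linear combination of differences $F'(\mu,\cdot)-F'(\mu',\cdot)$, and each $\Phi(\cdot,c)$ is some $F'(\mu,\cdot)$ plus a constant.
\end{enumerate}
The implication (a)$\Rightarrow$(b) holds without (H3).
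\end{theorem}

\begin{proof}
\emph{(a)$\Rightarrow$(b).} Call $v\in\V$ \emph{flat} if $F$ is affine on every segment of $\M$ parallel to $v$. We first note that
\begin{equation}\label{flat}
\mu-\mu'\text{ is flat}\iff F\text{ is affine on }(1-\rho)\nu+\rho[\mu,\mu']\text{ for all }\nu\in\M,\ \rho\in[0,1].
\end{equation}
Indeed, assume the right side and let $S$ be a segment parallel to $\mu-\mu'$. For $\rho>0$, $F$ is locally affine, hence affine, on $(1-\rho)S+\rho(\mu+\mu')/2$. Now let $\rho\to0$. The other implication is clear. By \eqref{flat}, the pairs with flat difference form a closed subset of $\M^2$, and it suffices to test $\nu$ in a dense set.

Choose a dense sequence $(\mu^{u_i})$ in $\M$. Let $\M_0$ be its convex hull and $\V_0$ the span of $\M_0-\M_0$. Lemma \ref{lottery} and Proposition \ref{key} give a subspace $L_N\subseteq T_N$ for each $N$. Regard $T_j$ as a subspace of $T_N$ for $j\le N$. Along a diagonal subsequence, $L_N\cap T_j$ converges for every $j$ to a subspace $L^j$ of codimension at most $m$ in $T_j$. These limits increase with $j$. By continuity, $G$ is affine along $L^j$ on $\Delta_j$. The image of $\bigcup_jL^j$ under $c\mapsto\sum_ic_i\mu^{u_i}$ is therefore a subspace of $\V_0$ of codimension at most $m$, and its elements are flat by \eqref{flat}.

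Among subspaces of $\V_0$ consisting of flat vectors, choose $\N_0$ of least codimension $m'\le m$. Let $\ell:\M_0\to\R^{m'}$ be affine, with linear part onto and with kernel $\N_0$. For some $\delta>0$ there is an affine family $(\nu_c)_{|c|\le\delta}$ in $\M_0$ with $\ell(\nu_c)=\ell(\nu_0)+c$.

Suppose that $\mu_j,\mu'_j\in\M_0$ converge to $\mu,\mu'\in\M$, and that $c_j=\ell(\mu_j)-\ell(\mu'_j)$ satisfies $|c_j|\le\delta$ and $c_j\to c$. Then
\begin{equation}\label{limitflat}
\mu-\mu'+\nu_0-\nu_c+w\ \text{ is flat for every }w\in\N_0.
\end{equation}
To see this, write $w=t(\kappa-\kappa')$ with $t\ge0$ and $\kappa,\kappa'\in\M_0$. The laws $(\mu_j+\nu_0+t\kappa)/(2+t)$ and $(\mu'_j+\nu_{c_j}+t\kappa')/(2+t)$ differ by an element of $\N_0$, and we pass to the limit.

We deduce that $\ell(\mu_j)-\ell(\mu'_j)\to0$ whenever $\mu_j$ and $\mu'_j$ have the same limit. Otherwise, pass to a subsequence and move $\mu'_j$ along the segment towards $\mu_j$, so that $|c_j|\le\delta$ and $c_j\to c\ne0$. By \eqref{limitflat}, the space $\N_0+\R(\nu_0-\nu_c)$ would consist of flat vectors, contrary to minimality. Hence $\ell$ extends to a continuous affine map on $\M$. If $\ell(\mu)=\ell(\mu')$, then \eqref{limitflat} with $c=0$ and $w=0$ shows that $\mu-\mu'$ is flat. Adding zero components to $\ell$ proves (b).

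\emph{(b)$\Rightarrow$(c).} The map $\ell$ need not be given by integration, so we replace it. For $v,w\in\V$, write $v\perp w$ if
\[
F(\mu+sv+tw)-F(\mu+sv)-F(\mu+tw)+F(\mu)=0
\]
whenever the four points lie in $\M$. This relation is symmetric. Moreover,
\begin{equation}\label{perp}
v\perp w\iff F'_\mu(v)=F'_{\mu'}(v)\ \text{ whenever }\mu-\mu'\in\R w.
\end{equation}
For $\Leftarrow$, integrate along $v$. For $\Rightarrow$, write $v=t(\kappa-\kappa')$, use the four points $(1-\rho)\{\mu,\mu'\}+\rho\{\kappa,\kappa'\}$, divide by $\rho$ and let $\rho\to0$.

Let $\N\subseteq\V$ be the kernel of the linear part of $\ell$. Let $\mathcal H$ consist of the functionals in $\mathrm{span}\{F'_\mu-F'_{\mu'}\}$ that vanish on $\N$, so $\dim\mathcal H\le m$. Let $\N'\supseteq\N$ be their common kernel. We apply \eqref{perp} twice.
\begin{itemize}
\item By (b), $\N\perp\N$. So $F'_\mu-F'_{\mu'}\in\mathcal H$ whenever $\mu-\mu'\in\N$. These differences vanish on $\N'$, which gives $\N'\perp\N$.
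\item By symmetry, $\N\perp\N'$. So $F'_\mu-F'_{\mu'}\in\mathcal H$ whenever $\mu-\mu'\in\N'$. These differences also vanish on $\N'$.
\end{itemize}
Thus $F$ has constant derivative, and is affine, on every segment parallel to $\N'$.

Let $h_1,\dots,h_m$ be combinations of differences of $F'$ whose integrals span $\mathcal H$. For each value $c$ of $\int h\,\dd\mu$ on $\M$, choose $\mu_c\in\M$ with $\int h\,\dd\mu_c=c$. For other $c$ choose $\mu_c\in\M$ arbitrarily. Put
\[
\Phi(\xi,c)=F(\mu_c)+F'(\mu_c,\xi)-\int F'(\mu_c,\cdot)\dd\mu_c .
\]
If $c=\int h\,\dd\mu$, then $\mu-\mu_c\in\N'$. Therefore $F(\mu)=F(\mu_c)+F'_{\mu_c}(\mu-\mu_c)=\int\Phi(\cdot,c)\dd\mu$. The map $u\mapsto h(\xi^u)$ is continuous into $L^1$, so (H2) holds in class (D).

\emph{(c)$\Rightarrow$(a)} is immediate.
\end{proof}

\begin{remark}\label{rem}
If $F$ depends only on the law of $x_T$, with $F'(\mu,\cdot)$ a function of $x_T$, then (c) is exactly the construction $y_t=\E[h(x_T)|\F_t]$ with cost $\E\Phi(x_T,y_0)$. Extra Lipschitz forward states cannot lower the dimension: they may be appended to \eqref{state}, and (c) does not use them. No regularity of $\Phi$ in its second variable is asserted.
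\end{remark}

Define $\rank F$ as the dimension of $\mathrm{span}\{F'_\mu-F'_{\mu'}:\mu,\mu'\in\M\}$, regarded as a space of functionals on $\V$.

\begin{theorem}\label{sep}
Under (H1) and (H3), $\J$ has a separated realization of dimension $m$ if and only if $\rank F\le m$. It can then be taken with $g=0$ and $f=0$.
\end{theorem}

\begin{proof}
Suppose $\rank F>m$. Then there are laws in $\M$ for which the matrix
\[
\big[(F'_{\mu_j}-F'_{\mu'_j})(\nu_i-\nu'_i)\big]_{i,j\le m+1}
\]
is invertible. By (H3) its entries depend continuously on these laws, so we may take them all of the form $\mu^u$. Apply Proposition \ref{key} to the corresponding $4(m+1)$ controls. A separated realization would give a nontrivial combination of the $\nu_i-\nu'_i$ annihilated by every $F'_{\mu_j}-F'_{\mu'_j}$, a contradiction.

Conversely, let the integrals of $h_1,\dots,h_m$ span the differences, and fix $\mu_0\in\M$. The function $F(\mu)-\int F'(\mu_0,\cdot)\dd\mu$ has zero derivative along each level set of $\int h\,\dd\mu$. It therefore equals $\Phi_2(\int h\,\dd\mu)$ for some function $\Phi_2$.
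\end{proof}

\section{Efficient realizations}\label{sec3}

For approximation we use Lipschitz systems. This class contains the one in \cite{LSW26} and also allows path dependence.

\medskip
\noindent\textbf{Assumption (H4)} Let $\theta$ collect all arguments other than time and the path of $W$. Uniformly in those two, $g$ and $h$ are Lipschitz in $\theta$, and the increments of $f$ and $\Phi$ are bounded by $C(1+|\theta|+|\theta'|)|\theta-\theta'|$. At $\theta=0$, $\int_0^T|g|\dd t+|h|$ is square integrable and $\int_0^T|f|\dd t+|\Phi|$ is integrable.

\medskip
The standard $L^2$ estimates for BSDEs \cite{Z17} show that (H4) implies (H2).

\begin{lemma}\label{coin}
Assume (H4). Let $\|u_1\|,\|u_2\|\le R$, and let $I_\eps$ be $\F_\eps$-measurable and uniform on $\{1,2\}$. Then, with $C_R$ depending only on $R$ and the system,
\[
\limsup_{\eps\to0}\Big|J(u^{\eps,I_\eps})-\frac{J(u_1)+J(u_2)}2\Big|\le C_R\,|y_0^{u_1}-y_0^{u_2}|.
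\]
\end{lemma}

\begin{proof}
Put $\delta=|y_0^{u_1}-y_0^{u_2}|$, and let $(y,z,\zeta)$ belong to $u^{\eps,I_\eps}$. On $\{I_\eps=i\}\times[\eps,T]$ the solution is that of $u^{\eps,i}$, which converges in $S^2\times L^2$ to that of $u_i$. Hence $\|y_\eps-y_\eps^{u_1}\|_{L^2}\le\delta+o(1)$. On $[0,\eps]$ the control is $u_1$, so by stability $(y,z)$ is within $C\delta+o(1)$ of $(y^{u_1},z^{u_1})$ there. This bounds $|y_0-y_0^{u_i}|$ and the $L^1$ norm of the running cost on $[0,\eps]$ by $C_R\delta+o(1)$. Consequently
\[
\E\Big|\zeta-\sum_i1_{\{I_\eps=i\}}\zeta^{u_i}\Big|\le C_R\delta+o(1),
\]
and \eqref{blum} finishes the proof.
\end{proof}

\subsection{A general mean-field LQ problem}

Let $U=\R^k$. As in \cite{Y13}, consider the state equation
\begin{equation}\label{lq}
\dd X=(AX+\bar A\E X+Bu+\bar B\E u)\dd t+\sum_{j=1}^d(C_jX+\bar C_j\E X+D_ju+\bar D_j\E u)\dd W^j,
\end{equation}
with $X_0=a$ and bounded deterministic coefficients. The cost is
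\begin{equation}\label{lqcost}
\J(u)=\E\,q(X,u)+\bar q(\E X,\E u).
\end{equation}
Here $q,\bar q$ are continuous polynomials of degree at most two on $C([0,T];\R^n)\times\HH$. This covers running and terminal weights of any sign.

The forward state $x^u$ available to a realization is the solution of \eqref{lq} with the barred coefficients deleted. Both $\E X$ and $X-x^u$ are continuous affine functions of $\E u\in\HH$. Hence there is a bounded operator $M:\U\to\HH$ such that
\begin{equation}\label{split}
\J(u)=\E\,q(x^u,u)+\mathcal Q(u)+\text{a continuous affine function of }u,\qquad \mathcal Q(u)=\langle Mu,\E u\rangle_\HH .
\end{equation}
Let $n_\pm$ be the supremum of the dimensions of subspaces of $\U$ on which $\pm\mathcal Q$ is positive definite.

\begin{proposition}\label{inertia}
The problem \eqref{lq}--\eqref{lqcost} has a realization of dimension $m$ if and only if $\max(n_+,n_-)\le m$.
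\end{proposition}

\begin{proof}
Let $\Law(I_\eps)\to p$ and put $u_p=\sum_ip_iu_i$. By \eqref{blum}, $u^{\eps,I_\eps}\to u_p$ weakly in $\U$, while $\E u^{\eps,I_\eps}\to\E u_p$ strongly in $\HH$. Together with Lemma \ref{lottery} and \eqref{split}, this shows that $\J$ has the mixed extension $\mathcal Q(u_p)$ plus an affine function of $p$. Take as $u_i$ the zero control and a basis of a finite-dimensional subspace on which $\mathcal Q$ is definite. The mixed extension is then affine on no nondegenerate segment. By Proposition \ref{key}, that subspace has dimension at most $m$.

Conversely, if $n_\pm\le m$, the spectral theorem gives $\alpha_i,\beta_i\in\U$ with
\[
\mathcal Q(u)=\sum_{i=1}^m\big(\langle\alpha_i,u\rangle_\U^2-\langle\beta_i,u\rangle_\U^2\big)=\sum_{i=1}^m\langle\alpha_i+\beta_i,u\rangle_\U\,\langle\alpha_i-\beta_i,u\rangle_\U .
\]
Take $g=0$ and $h_i=\langle\alpha_i+\beta_i,u\rangle_\HH$. Then $\mathcal Q(u)=\E\sum_iy_0^i\langle\alpha_i-\beta_i,u\rangle_\HH$. The other terms of \eqref{split} are already expectations of functions of $\xi^u$.
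\end{proof}

Now let the barred coefficients in \eqref{lq} vanish. Then
\begin{equation}\label{K}
\J(u)=\E\,\tilde q(x^u,u)+\langle K\E u,\E u\rangle_\HH,
\end{equation}
where $K$ is bounded and self-adjoint on $\HH$, and $\tilde q$ absorbs the affine terms. Put
\[
\Lambda_{m+1}=\sup_{\substack{S\subset\HH\\ \dim S=m+1}}\ \min_{v\in S,\ |v|=1}|\langle Kv,v\rangle|.
\]
For compact $K$, this is the larger modulus of the $(m+1)$st positive and the $(m+1)$st negative eigenvalue. Each list is ordered by decreasing modulus, and a missing eigenvalue counts as zero.

\begin{theorem}\label{error}
For the cost \eqref{K}, every $m\ge0$ and every $R>0$,
\[
\min\ \sup_{\|u\|\le R}|J(u)-\J(u)|=\tfrac12\Lambda_{m+1}R^2,
\]
where the minimum is over all systems of dimension $m$ satisfying (H4). One system, with $g=0$, $f=0$, linear $h$ and path-dependent quadratic $\Phi$, attains it for all $R$.
\end{theorem}

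\begin{proof}
Let a system have error $\delta$ on the ball, and let $\dim S=m+1$. By the Borsuk--Ulam theorem there is a deterministic control $v\in S$ with $|v|=R$ and $y_0^v=y_0^{-v}$. Let $u^\eps$ be the lottery of Lemma \ref{coin} between $v$ and $-v$. Then $\|u^\eps\|=R$, and
\[
\frac{J(v)+J(-v)}2-J(u^\eps)\to0,\qquad \frac{\J(v)+\J(-v)}2-\J(u^\eps)\to\langle Kv,v\rangle .
\]
Thus $2\delta\ge|\langle Kv,v\rangle|$, and the supremum over $S$ gives the lower bound.

By the definition of $\Lambda_{m+1}$, the spectral subspaces of $K$ for $(\Lambda_{m+1},\infty)$ and for $(-\infty,-\Lambda_{m+1})$ each have dimension at most $m$. So
\[
K=\sum_{i=1}^m(\alpha_i\otimes\alpha_i-\beta_i\otimes\beta_i)+K_0,\qquad \alpha_i,\beta_i\in\HH,\quad\|K_0\|\le\Lambda_{m+1}.
\]
Take $h_i=\langle\alpha_i+\beta_i,u\rangle$ and
\[
\Phi(\xi,c)=\tilde q(x,u)+\sum_{i=1}^mc_i\langle\alpha_i-\beta_i,u\rangle+\tfrac12\langle K_0u,u\rangle .
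\]
Then
\[
\J(u)-J(u)=\tfrac12\langle K_0\E u,\E u\rangle-\tfrac12\E\langle K_0(u-\E u),u-\E u\rangle,
\]
whose modulus is at most $\frac12\Lambda_{m+1}\|u\|^2$.
\end{proof}

\subsection{Portfolio selection problems}

Return to \eqref{wealth} with $U=\R^d$, bounded deterministic coefficients, $\sigma\sigma^\top$ uniformly positive definite, and $B\ne0$ on a set of positive measure. The state price density $\varrho$ is then a nondegenerate lognormal variable. The attainable terminal wealths are the $X\in L^2(\F_T)$ with $\E[\varrho X]=a$, and the replicating portfolio is a continuous affine function of $X$. In particular, every real number is an attainable mean.

The variance equals $\E x_T^2-y_0^2$, so it does not itself require coupling. Its one-sided version does.

\begin{proposition}\label{semi}
The mean-semivariance cost $\E[((\E x_T-x_T)^+)^2]-\lambda\E x_T$ has a realization of dimension one. It has no separated realization of any finite dimension.
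\end{proposition}

\begin{proof}
The choice $y_t=\E[x_T|\F_t]$ is a realization. If $x_T$ has mean $c$ under $\mu$, then (H3) holds with $F'(\mu,\cdot)=((c-x_T)^+)^2+\beta(\mu)x_T$ for a continuous scalar $\beta(\mu)$. Take laws $\mu_0,\mu_1,\dots$ with distinct means. A nontrivial finite combination $\psi(x_T)$ of the differences $F'(\mu_j,\cdot)-F'(\mu_0,\cdot)$ has a Lipschitz derivative with a kink.

Suppose it vanishes on $\V$. Then $\E\psi(X)$ is constant on the budget hyperplane, so $\psi'(X)$ is a multiple of $\varrho$ for every attainable $X$. If $X$ takes two values, the multiple must be zero. One of the two values is arbitrary, so $\psi'\equiv0$, a contradiction. Hence $\rank F=\infty$, and Theorem \ref{sep} applies.
\end{proof}

Next let $r=0$, let $B$ be constant, and add a running variance:
\[
\J(u)=\gamma\int_0^T\Var[x_t]\dd t+\Var[x_T]-\lambda\E x_T,\qquad\gamma>0.
\]
With $\phi_t=\int_0^tBv_s\dd s$ we have $\langle Kv,v\rangle=-\gamma\int_0^T\phi_t^2\dd t-\phi_T^2$. An eigenvalue $-|B|^2\kappa\ne0$ corresponds to a nonzero solution of
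\[
-\kappa\phi''=\gamma\phi,\qquad\phi_0=0,\qquad\kappa\phi'_T=\phi_T .
\]
Thus $\phi_t=\sin\omega t$, where $\kappa=\gamma/\omega^2$ and $\omega\tan(\omega T)=\gamma$. Let $\omega_m$ be the root with $\omega_mT\in(m\pi,m\pi+\pi/2)$. By Proposition \ref{inertia} there is no finite-dimensional realization. By Theorem \ref{error}, the least error under (H4) on $\{\|u\|\le R\}$ is
\[
\frac{\gamma|B|^2R^2}{2\omega_m^2}\ \sim\ \frac{\gamma|B|^2R^2T^2}{2\pi^2m^2}\qquad(m\to\infty).
\]

Finally, return to general $r$ and $B$, and let $1\le d_0<d$. Let $\mathcal G$ be generated by the common noise $(W^{d_0+1},\dots,W^d)$ on $[0,T]$. Portfolios and backward states remain $\mathbb F$-adapted.

\begin{theorem}\label{cond}
(i) Let $F_0$ be continuous on $\mathcal P_2(\R)$, with $|F_0(\mu)|\le C(1+\int x^2\dd\mu)$. If $\J(u)=\E F_0(\Law(x_T|\mathcal G))$ has a finite-dimensional realization satisfying (H4), then $F_0$ is affine.

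\noindent (ii) Let $\J(u)=\E\Var[x_T|\mathcal G]-\lambda\E x_T$ and $a_T=ae^{\int_0^Tr_t\dd t}$. For every $m$, the least uniform error on $\{u:\E|x_T-a_T|^2\le R^2\}$ among systems of dimension $m$ satisfying (H4) is $R^2/2$. It is attained by replacing the conditional variance with a constant.
\end{theorem}

\begin{proof}
Let $X_1,X_2$ be attainable and measurable with respect to $\mathcal G$ and $W^1_T-W^1_{T/2}$. Choose between their portfolios by the sign of $W^1_\eps$. For $\eps<T/2$ this sign is independent of $(X_1,X_2,\mathcal G)$. The map $X\mapsto\E F_0(\Law(X|\mathcal G))$ is continuous on $L^2$, so the cost of the lottery tends to
\begin{equation}\label{condmix}
\E F_0\big(\tfrac12\Law(X_1|\mathcal G)+\tfrac12\Law(X_2|\mathcal G)\big).
\end{equation}

(i) Given $\mu,\mu'\in\mathcal P_2(\R)$, take functions $\vartheta,\vartheta'$ of $W^1_T-W^1_{T/2}$ with these laws. Take independent events $\Gamma,\Gamma_1,\Gamma_2,\ldots\in\mathcal G$ of probability $1/2$, and put
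\[
X_j=(\vartheta1_{\Gamma_j}+\vartheta'1_{\Gamma_j^c})1_\Gamma+c_j1_{\Gamma^c},
\]
with $c_j$ fixed by the budget constraint. The $c_j$ and the replicating portfolios $u_j$ are bounded. Passing to a subsequence, we may assume that $c_j$ and $y_0^{u_j}$ converge. For the pair $X_j,X_{j+1}$, the difference between \eqref{condmix} and the average of the two costs tends to
\[
\frac14\Big[F_0\Big(\frac{\mu+\mu'}2\Big)-\frac{F_0(\mu)+F_0(\mu')}2\Big].
\]
By Lemma \ref{coin} it also tends to zero. Being continuous, $F_0$ is affine.

(ii) On the given set, $0\le\E\Var[x_T|\mathcal G]\le R^2$, so the constant $R^2/2$ gives the upper bound. The $\mathcal G$-measurable claims of price zero form an infinite-dimensional space. For $R'<R$, the Borsuk--Ulam theorem gives such a claim $X$ with $\E X^2=R'^2$ for which $a_T+X$ and $a_T-X$ have the same $y_0$. Both have zero conditional variance. Their lottery lies in the given set for small $\eps$, and by \eqref{condmix} its expected conditional variance tends to $R'^2$. Lemma \ref{coin} now forces an error of at least $R'^2/2$. Let $R'\uparrow R$.
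\end{proof}

\section{Conclusion}\label{sec4}

For continuously differentiable mean-field costs, conditional expectations realize everything that well-posed nonlinear BSDEs can realize, with no more states. Initial-terminal coupling does enlarge the class, and it can lower the minimal dimension from infinity to one. For the LQ problems considered here, the minimal dimension is an inertia index. When the mean field enters only the cost, the optimal Lipschitz approximation error is a spectral value. Conditional mean-field criteria under full information admit no finite-dimensional Lipschitz realization unless they are affine.

These results concern reformulations that keep the control set and the cost of every control. They do not cover embeddings that optimize over additional variables \cite{ZL00,MY17}, forward equations that depend on $(y,z)$, or controls with partial information.

\end{document}
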